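# $L^p$-boundary control for the wave equation in several space dimensions: sharp regularity of the targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary controls in $L^p$, $p\in(2,\infty]$, for the wave equation in a smooth strictly convex domain of $\mathbb R^d$, $d\ge2$. We ask for which $s$ every target in the Dirichlet Sobolev space $H_s\times H_{s-1}$ can be reached in time $T$. If the whole boundary is controlled and $D$ is the diameter, the critical value of $s$ is $d(\frac12-\frac1p)$ for $D<T<2D$, and it drops to $\frac{d+1}2(\frac12-\frac1p)$ for $T>2D$. The second value is also critical for control on part of the boundary, provided that during the control time every gliding ray meets this part and every billiard ray is reflected in it at two nonconjugate points. Below the first value, no control law is Lipschitz continuous. Finally, in any smooth bounded domain of $\mathbb R^3$, every state of finite energy can be reached in time $T>3D$ with a bounded control acting on the whole boundary.

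**Key words.** wave equation, exact controllability, bounded controls, optimal control, geometric control condition, gliding rays, sensitivity

**AMS subject classifications.** 93B05, 35L05, 49K20, 35S30

## 1. Introduction

This paper is about the existence of exact boundary controls of minimal $L^p$-norm for the wave equation in dimension $d\ge2$. The system starts at rest, and we want to know how regular a target must be for an $L^p$-control to exist. The case $p=\infty$ corresponds to actuators of limited amplitude.

For a string, the answer is due to Gugat, Leugering, and Sklyar [7]; see also [10], [6]. With Dirichlet controls at both ends, a target can be reached exactly when its position and the primitive of its velocity are in $L^p$. Once a wave has had time to cross the string, further time does not enlarge this set. Moreover, by the formulas in [7], the $L^2$-optimal control lies in $L^p$ whenever any successful control does.

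In several dimensions, the $L^2$-theory rests on the work of Lions [11] and on the geometric control condition of Bardos, Lebeau, and Rauch [1]. Under this condition, targets with $s$ derivatives have controls with $s$ derivatives (see [1], [5], [15]). Sobolev's embedding then gives $L^p$-controls for $s>d(\frac12-\frac1p)$. Pointwise constraints are treated by such an embedding in [17], for example. We know of no better exponent in the literature.

We show that geometry permits a smaller exponent, namely $\frac{d+1}2(\frac12-\frac1p)$. In a strictly convex domain it is achieved if the geometric control condition holds and each billiard ray visits the control region *twice*, at nonconjugate points. No control time or control region gives a smaller one. Thus both features of the string disappear. There is a second critical time, and the $L^2$-optimal control generically fails to be in $L^p$ for classes of targets that all have $L^p$-controls. For $d=3$ and $p=\infty$ the new exponent equals $1$, which corresponds to the energy space. We prove this limiting case for control on the whole boundary, with no convexity assumption.

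The reason for the gain is that a wave cannot focus at both of two nonconjugate reflections. The control can act wherever the wave is less concentrated. This choice depends nonlinearly on the target, and we prove that it has to. A related phenomenon for the divergence equation was found by Bourgain and Brezis [3].

The proof uses the inequality $\|Fh\|_2^2\le\|F\|_{1\to\infty}\|h\|_1\|Fh\|_1$, which is familiar from uncertainty principles (compare [4]). Here $F$ carries the boundary data of a wave from one reflection to another. An analogous exponent occurs in the $L^1$-bound of Sogge and Zelditch [18] for eigenfunctions on closed manifolds. The main difficulty is caused by gliding rays, near which the dispersive estimate is known to lose derivatives [9]. We construct an operator that reproduces the boundary data near such a ray and satisfies the estimate without loss.

We determine Sobolev classes contained in the reachable set, not the reachable set itself. For $p=\infty$, we show that the critical exponent is attained only in the setting of section 3.

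Section 2 treats strictly convex domains. We state the controllability results (Theorems 2.1 and 2.2), a sensitivity result (Theorem 2.3), and examples. We then pass to the dual problem, study reflected and gliding rays, and prove the theorems. Section 3 deals with bounded controls in three dimensions (Theorem 3.1).

## 2. Boundary control in strictly convex domains

**2.1. The initial-value problem.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$, outer normal $\nu$, and diameter $D$. Throughout section 2, $\Omega$ is strictly convex, in the sense that all principal curvatures are positive. Let $\Gamma_0\subset\Gamma$ be open and $T>0$. Put
$$n=d-1,\qquad \Sigma=\mathbb R\times\Gamma,\qquad \Sigma_0=(0,T)\times\Gamma_0 .$$
For a control $f$ on $\Sigma_0$, extended by zero, we consider
$$y_{tt}=\Delta y\ \text{ in }(0,T)\times\Omega,\qquad y=f\ \text{ on }(0,T)\times\Gamma,\qquad y(0)=y_t(0)=0,\tag{2.1}$$
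with the end conditions
$$y(T)=y_0,\qquad y_t(T)=y_1.\tag{2.2}$$

Let $(e_j)$ be a real orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_j=\tau_j^2e_j$, $\tau_j>0$. Let $H_s$ be the space of series $\sum c_je_j$ with $\sum\tau_j^{2s}|c_j|^2<\infty$, and put $X^s=H_s\times H_{s-1}$. Thus $X^0=L^2\times H^{-1}$, and $X^1=H^1_0\times L^2$ is the energy space. For $f\in L^2(\Sigma_0)$, the weak solution of (2.1) has its final state in $X^0$, and this state depends continuously on $f$ [11].

**2.2. The optimization problem.** For $p\in[2,\infty]$ we consider
$$C(p):\qquad \inf\|f\|_{p,\Sigma_0}\quad\text{s.t. } f\in L^p(\Sigma_0)\text{ and (2.1), (2.2) hold.}$$
Let $R_p$ be the set of targets for which a feasible control exists. By weak-star compactness, $C(p)$ has a solution exactly for the targets in $R_p$. The solution is unique if $p<\infty$. We write
$$\frac1p+\frac1q=1,\qquad \delta=\frac12-\frac1p,\qquad s_p=\inf\{s\ge0: X^s\subset R_p\},$$
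with $\inf\emptyset=\infty$.

**2.3. Exact controllability.**

**Theorem 2.1.** *Let $\Gamma_0=\Gamma$ and $p\in(2,\infty]$. Then*
$$s_p=\begin{cases}\infty,&T<D,\\ d\,\delta,&D<T<2D,\\ \frac{d+1}2\,\delta,&T>2D.\end{cases}$$
*If $p<\infty$, then $X^{s_p}\subset R_p$ in the last two cases.*

For general $\Gamma_0$ we need some geometry. A *billiard ray* is a billiard trajectory in $\overline\Omega$ with transversal reflections. A *gliding ray* is a geodesic of $\Gamma$. Both have unit speed and are regarded as curves in space-time, defined for all $t\in\mathbb R$. The geometric control condition reads

**(G)** Every ray meets $\Sigma_0$.

Let $(t_j,x_j)$, $j\in\mathbb Z$, be the successive reflections of a billiard ray, with any one of them labeled $0$. Keep $x_0$ fixed and vary the direction $v$ in which the ray leaves $x_0$. For $j\neq0$, this moves the $j$th reflection to a point $x_j(v)\in\Gamma$. The pair formed by the reflections $0$ and $j$ is *nonconjugate* if $v\mapsto x_j(v)$ has an invertible differential at the original direction. The *order* of the pair is the order of vanishing of $x_j(v)-x_j$ at that direction. Nonconjugate pairs have order $1$.

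For $E\subset\Sigma$, assign to each billiard ray the least order of a pair of its reflections in $E$, or $\infty$ if there is no such pair. Let $k(E)$ be the supremum of these numbers over all billiard rays. Put
$$\gamma_k=d-\frac{d-1}{k+1},\qquad\text{so that}\qquad\gamma_1=\frac{d+1}2,\quad\gamma_\infty=d.$$

**Theorem 2.2.** *Let $p\in(2,\infty]$ and $s\ge0$.*

(i) *Assume (G) and one of the following:*

- (a) *$\gamma=d$;*
- (b) *$\gamma=\frac{d+1}2$, and every billiard ray has a nonconjugate pair of reflections in $\Sigma_0$;*
- (c) *$d=2$ and $\gamma=\gamma_{k(\Sigma_0)}$.*

*Suppose that*
$$s\ge\gamma\delta\quad\text{if }p<\infty,\qquad s>\gamma\delta\quad\text{if }p=\infty.\tag{2.3}$$
*Then $X^s\subset R_p$, and the optimal value of $C(p)$ is at most $C\|(y_0,y_1)\|_{X^s}$.*

(ii) *For arbitrary $T$ and $\Gamma_0$, the inclusion $X^s\subset R_p$ implies that every billiard ray meets $\overline{\Sigma_0}$ and that*
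$$s\ge\gamma_{k(\overline{\Sigma_0})}\,\delta\ge\tfrac{d+1}2\,\delta .$$

Case (a) is the known consequence of Sobolev's embedding and is included for comparison. In case (b) we obtain $s_p=\frac{d+1}2\delta$. In the plane, the theorem determines $s_p$ whenever (G) holds and $k(\Sigma_0)=k(\overline{\Sigma_0})$.

**2.4. Sensitivity with respect to the target.** The improvement over case (a) cannot be obtained by a linear method.

**Theorem 2.3.** *Let $p\in(2,\infty]$ and $0\le s<d\delta$. There is no Lipschitz map from a nonempty open subset of $X^s$ into $L^p(\Sigma_0)$ that assigns a feasible control to each target. If (G) holds, then for a residual set of targets in $X^s$ the solution of $C(2)$ does not belong to $L^p(\Sigma_0)$.*

Thus, in case (b) with $p<\infty$ and $\frac{d+1}2\delta\le s<d\delta$, problem $C(p)$ has a unique solution for every target in $X^s$, but its solution map is nowhere locally Lipschitz.

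**2.5. Examples.**

*Example 1.* Let $\Omega$ be the unit ball of $\mathbb R^3$ and $\Gamma_0=\Gamma$. Then $s_\infty=3/2$ for $2<T<4$, and $s_\infty=1$ for $T>4$.

*Example 2.* Let $\Omega$ be the unit disk, and let $\Gamma_0$ satisfy (G) for a time $T_0$. If $T\ge2T_0$, every billiard ray has two reflections in $\Sigma_0$. A ray leaving at the angle $\varphi$ to the tangent satisfies $x_j=x_0+2j\varphi$ in arc length, so all pairs are nonconjugate. Hence $s_p=\frac32\delta$. Here the geometric control condition alone gives the best exponent, once the time is doubled.

*Example 3.* Let $d=2$, assume (G), and suppose that $k(\Sigma_0)=k(\overline{\Sigma_0})=k$. Then $s_\infty=1-\frac1{2(k+1)}$. So the critical regularity for bounded controls is one of the numbers $\frac34,\frac56,\frac78,\dots,1$.

**2.6. Weak solutions and the dual problem.** This subsection does not use convexity. By a *wave* we mean a series
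$$u=\sum_j\big(c_j^+e^{i\tau_jt}+c_j^-e^{-i\tau_jt}\big)e_j$$
for which $|u|_\sigma^2=\sum\tau_j^{2\sigma}(|c_j^+|^2+|c_j^-|^2)$ is finite for some real $\sigma$. The corresponding Hilbert spaces are denoted by $\mathcal W^\sigma$. Elliptic regularity gives
$$\|\partial_\nu e_j\|_{H^N(\Gamma)}\le C_N\tau_j^{N+2}.\tag{2.4}$$
Therefore $g=\partial_\nu u$ is a distribution on $\Sigma$, which we call the *trace* of $u$. Functions of $D_t=-i\partial_t$ act on waves and commute with the trace. For $\theta\in C_c^\infty(\Sigma)$ and $s\ge0$,
$$\|\theta g\|_{H^{-s}(\Sigma)}\le C|u|_{1-s}.\tag{2.5}$$
For $s=0$ this is the hidden regularity estimate [11]. For integer $s$ it follows by writing $u=\partial_t^sv$, and for general $s$ by interpolation.

By the definition of weak solutions, (2.2) is equivalent to
$$\langle y_0,u_t(T)\rangle-\langle y_1,u(T)\rangle=\int_{\Sigma_0}fg\qquad\text{for all }u\in\mathcal W^1.\tag{2.6}$$
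We allow complex controls. For real targets one can take real parts.

**Lemma 2.4.** *Let $p\in[2,\infty]$ and $s\ge0$. Then $X^s\subset R_p$ if and only if*
$$|u|_{1-s}\le C\|g\|_{q,\Sigma_0}\qquad\text{for all }u\in\mathcal W^1.\tag{2.7}$$
*In this case the optimal value of $C(p)$ is at most $C\|(y_0,y_1)\|_{X^s}$.*

*Proof.* The left side of (2.6) identifies $\mathcal W^{1-s}$ with the dual of $X^s$. If (2.7) holds, this left side is a bounded linear functional of $g|_{\Sigma_0}\in L^q$. The Hahn–Banach theorem gives $f$ with the stated bound. Conversely, if $X^s\subset R_p$, then (2.6) shows that $\{u\in\mathcal W^1:\|g\|_{q,\Sigma_0}\le1\}$ is weakly bounded in $\mathcal W^{1-s}$, hence bounded. $\square$

**2.7. Results from the theory of rays.** We write covectors of $\Sigma$ with $\tau\ne0$ as $(t,x;\tau,\tau\xi)$. At a point where a ray meets $\Sigma$, the *covectors of the ray* are those for which $-\xi$ is the tangential part of its velocity. Thus $|\xi|<1$ at a reflection and $|\xi|=1$ on a gliding ray. By strict convexity, all these points are nondiffractive. We use three known results.

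**(F1) Propagation of regularity** ([1, sections 2 and 3], based on [12]). Let $u$ be a wave. Suppose that, for each ray and each sign of $\tau$, the trace $g$ is microlocally in $L^2$ at some covector of the ray with this sign. Then $u\in\mathcal W^1$. Moreover, (G) implies $|u|_1\le C\|g\|_{2,\Sigma_0}$ for $u\in\mathcal W^1$.

**(F2) Transversal reflection** ([20, Chapter IX], [16]). Let $\rho_j=(t_j,x_j;1,\xi_j)$ be the covectors of a billiard ray. The $j$th iterate $\beta^j$ of the billiard map is a homogeneous canonical transformation near $\rho_0$. It preserves $\tau$ and commutes with time translations. There are Fourier integral operators $F_j$ of order $0$ associated with $\beta^j$, with compactly supported kernels and with $F_0=I$ microlocally at $\rho_0$, such that the following hold.

1. If $B$ is a pseudodifferential operator with sufficiently small microsupport around $\rho_j$, then $B(g-F_jg)$ is smooth for every trace $g$.
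2. For each bounded time interval there is a bounded linear map $h\mapsto u$ from $L^2(\Sigma)$ to $\mathcal W^1$ such that, on this interval, $\partial_\nu u$ equals a finite sum $\sum_jF_jh$ plus a smoothing operator applied to $h$.

**(F3) The Melrose–Taylor construction** ([13], [21]; see also [9, Theorem 2.1]). Let $(x_0,\xi_0)$ be a unit covector of $\Gamma$, and let $r=\operatorname{dist}(x,\Gamma)$. For $x\in\overline\Omega$ near $x_0$ and $\eta=(\alpha,\vartheta)\in\mathbb R\times\mathbb R^{n-1}$ near $0$, there is a function
$$w(x,\eta,\tau)=e^{i\tau\phi}\Big[a\operatorname{Ai}(-\tau^{2/3}\zeta)+\tau^{-1/3}b\operatorname{Ai}'(-\tau^{2/3}\zeta)\Big]$$
with the following properties.

1. The functions $\phi(x,\eta)$ and $\zeta(x,\eta)$ are real and smooth, and $\zeta=\alpha-r\zeta_1$ with $\zeta_1$ smooth and positive. The amplitudes $a,b$ are symbols of order $0$ in $\tau>0$.
2. On $\Gamma$, the symbol $a$ is elliptic and $b=0$. The restriction of $\phi$ to $\Gamma$ satisfies $\det\partial_x\partial_\eta\phi\ne0$, $d_x\phi(x_0,0)=\xi_0$, and $|d_x\phi|=1$ for $\alpha=0$.
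3. The eikonal and transport equations hold for $\zeta\ge0$, and to infinite order at $\Gamma$. That is, $(\Delta+\tau^2)w$ has the same form as $w$, with $a,b$ replaced by functions which, for every $N$, are
$$O\big(\tau^2\min(r,\zeta_-)^N+\tau^{-N}\big),\qquad \zeta_-=\max(-\zeta,0).\tag{2.8}$$

We also use the standard estimates for oscillatory integrals in [19, Chapters VIII and IX].

**2.8. From $L^q$-traces to Sobolev regularity.** The parameter $\lambda$ runs through $1,2,4,\dots$. A quantity is *negligible* if it is $O(\lambda^{-N})$ for every $N$. Choose $\psi\in C_c^\infty(\frac12,2)$ such that $\psi_+(\tau)=\sum_\lambda\psi(\tau/\lambda)$ equals $1$ for $\tau\ge1$. Choose $\tilde\psi\in C_c^\infty(\frac14,4)$ equal to $1$ near $[\frac12,2]$. Put $P_\lambda=\psi(D_t/\lambda)$ and $\tilde P_\lambda=\tilde\psi(D_t/\lambda)$.

**Definition 2.5.** A covector $\rho$ over $\Sigma_0$ with $\tau>0$ *has exponent* $\gamma$ if there are operators $B$ and $K_\lambda$ ($\lambda$ large), with kernels supported in one compact subset of $\Sigma_0\times\Sigma_0$, such that:

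1. $B$ is pseudodifferential of order $0$, elliptic at $\rho$, and microsupported in $\{\tau>0\}$;
2. $\|K_\lambda\|_{L^2\to L^2}\le C$ and $\|K_\lambda\|_{L^1\to L^\infty}\le C\lambda^\gamma$;
3. $\|(B-K_\lambda)P_\lambda g\|_2$ is negligible for every trace $g$.

**Lemma 2.6.** *Let $\rho$ have exponent $\gamma$, and let $s$ satisfy (2.3). Every trace $g$ with $g|_{\Sigma_0}\in L^q$ is microlocally in $H^{-s}$ at $\rho$.*

*Proof.* Let $Z\subset\Sigma_0$ be compact and such that the kernels are supported in $Z\times Z$. Choose $\theta\in C_c^\infty(\Sigma_0)$ equal to $1$ near $Z$, and put $h=\theta g$, $h_\lambda=P_\lambda h$. Then $P_\lambda g-h_\lambda$ is negligible on $Z$, so $(B-K_\lambda)h_\lambda$ is negligible in $L^2$.

Interpolation gives $\|K_\lambda\|_{L^q\to L^p}\le C\lambda^{2\gamma\delta}$. On the microsupport of $B$, the length of a covector is comparable to $\tau$. Hence the kernel of $B\tilde P_\lambda$ is $O(\lambda^d(1+\lambda\operatorname{dist})^{-d-1})$, and $\|Bh_\lambda\|_q\le C\|h_\lambda\|_q$. Up to negligible terms, it follows that
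$$\|Bh_\lambda\|_2^2\le|\langle K_\lambda h_\lambda,Bh_\lambda\rangle|\le C\lambda^{2\gamma\delta}\|h_\lambda\|_q^2.$$

The difference $Bh-\sum_\lambda Bh_\lambda$ is smooth, and $Bh_\lambda$ has frequencies comparable to $\lambda$, up to a negligible error. Therefore
$$\|Bh\|_{H^{-s}}^2\le C_g+C\sum_\lambda\lambda^{2(\gamma\delta-s)}\|h_\lambda\|_q^2.$$
For $1<q\le2$, the inequalities of Minkowski and of Littlewood and Paley (in $t$) give $\sum\|h_\lambda\|_q^2\le C\|h\|_q^2$. For $q=1$ we have $\|h_\lambda\|_1\le C\|h\|_1$ and $s>\gamma\delta$. In both cases the sum converges. $\square$

**2.9. Pairs of reflections.** We first put the operators of (F2) into a convenient form. Use local coordinates centered at $(t_0,x_0)$, and write $(t',x';\tau,\tau\xi')=\beta^j(t,x;\tau,\tau\xi)$. At $\rho_0$ let $A_1=\partial x'/\partial x$ and $A_2=\partial x'/\partial\xi$. Since $(x,\xi)\mapsto(x',\xi')$ is symplectic, $A_1A_2^{\mathsf T}$ is symmetric, and
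$$(A_1-iA_2)(A_1-iA_2)^*=A_1A_1^{\mathsf T}+A_2A_2^{\mathsf T}>0.$$
So $A_1-zA_2$ is invertible for all but finitely many real $z$.

Replacing the coordinate $t$ near $(t_0,x_0)$ by $t-z|x|^2/2$ preserves $\tau$, replaces $\xi$ by $\xi+zx$, and replaces $A_1$ by $A_1-zA_2$. We may thus assume that $A_1$ is invertible, for any finite set of indices $j$ at once. Then $\beta^j$ has a generating function $\tau(t'+S_j(x',\xi))$, with $x=\partial_\xi S_j$ and $\det\partial_{x'}\partial_\xi S_j\ne0$. Microlocally near $(\rho_j,\rho_0)$, each associated operator of order $0$ has the form
$$Fh(t',x')=\iint e^{i\tau(t'+S_j(x',\xi))}A(t',x',\xi,\tau)\,\widehat{\chi h}(\tau,\tau\xi)\,\tau^n\,d\xi\,d\tau.\tag{2.9}$$
Here $A$ is a symbol of order $0$, and $\chi$ is a cutoff equal to $1$ near $(t_0,x_0)$.

The variable $\xi$ parametrizes the directions at $x_0$, and $x'(\partial_\xi S_j(x_j,\xi),\xi)=x_j$. Since $A_1$ is invertible, the pair is nonconjugate exactly when $\partial_\xi^2S_j(x_j,\xi_0)$ is invertible. For the same reason, its order is the order of vanishing of $\partial_\xi S_j(x_j,\cdot)$ at $\xi_0$.

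**Lemma 2.7.** *Let the reflections $0$ and $j\neq0$ lie in $\Sigma_0$. If the pair is nonconjugate, then $\rho_j$ has exponent $\gamma_1$. If $d=2$ and the pair has finite order $k$, then $\rho_j$ has exponent $\gamma_k$.*

*Proof.* Choose $B$ elliptic at $\rho_j$, with small support and microsupport. Modulo a smoothing operator, write $BF_j$ in the form (2.9), with $A$ and $\chi$ of small support. Define $K_\lambda$ by inserting the factor $\tilde\psi(\tau/\lambda)$. These operators are uniformly bounded on $L^2$.

By (F2) and the closed graph theorem, $u\mapsto B(g-F_jg)$ is continuous from every $\mathcal W^\sigma$ into $L^2$. Since $|P_\lambda u|_{\sigma-N}\le C\lambda^{-N}|u|_\sigma$, the function $(B-BF_j)P_\lambda g$ is negligible. So is $(BF_j-K_\lambda)P_\lambda g$, by the choice of $\tilde\psi$.

The kernel of $K_\lambda$ is
$$\chi(t,x)\int\tilde\psi(\tau/\lambda)\,\tau^ne^{i\tau(t'-t)}\int e^{i\tau(S_j(x',\xi)-x\cdot\xi)}A\,d\xi\,d\tau.$$
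For a nonconjugate pair, stationary phase bounds the inner integral by $C\lambda^{-n/2}$. If $d=2$ and the order is $k$, then $\partial_\xi^{k+1}S_j\ne0$ on the support of $A$, and van der Corput's lemma gives $C\lambda^{-1/(k+1)}$. The outer integral contributes a factor $C\lambda^d$. $\square$

**2.10. Gliding rays.** Near a gliding ray, consecutive reflections are too close together to produce the required dispersion. We therefore compare the trace with its image after many reflections, choosing their number so that the distance traveled stays of fixed size.

**Lemma 2.8.** *Every covector $\rho=(t_0,x_0;1,\xi_0)$ over $\Sigma_0$ with $|\xi_0|=1$ has exponent $\gamma_1$.*

*Proof.* We recall two properties of the Airy function on $[-1,\infty)$; see [14, Chapter 11]. First,
$$\operatorname{Ai}(-\omega)=M(\omega)\sin L(\omega),$$
where $M>0$, both $M$ and $1/M$ are symbols, and $L$ is a real symbol of order $3/2$. Moreover $L'\asymp\langle\omega\rangle^{1/2}$, and $L''\asymp\omega^{-1/2}$ for large $\omega$. As in [9], the factor $e^{2iL}$ represents one reflection. Second, for $z\ge-1$ we have $\operatorname{Ai}(z)>0$, and $-\operatorname{Ai}'(z)/\operatorname{Ai}(z)$ is a symbol of order $1/2$ comparable to $\langle z\rangle^{1/2}$.

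*Step 1: The operators at a fixed frequency.* Fix $\theta,\theta_1\in C_c^\infty(0,T)$ with $\theta(t_0)=1$ and $\theta_1=1$ near $\operatorname{supp}\theta$. We choose $r_0>0$ small, and then $\varepsilon>0$ small compared with $r_0$. The constants in our bounds for first derivatives of phases, and in (2.16), do not depend on $r_0$ or $\varepsilon$. Other constants may.

Let $\chi$ be supported in $|x-x_0|<3r_0$ and equal to $1$ for $|x-x_0|\le2r_0$. Let $\chi_1$ be supported in $|x-x_0|<r_0$, with $\chi_1(x_0)=1$. Let $\kappa$ be supported in $|\eta|\le\varepsilon^4$, with $\kappa(0)=1$. All three are smooth. Write $\omega=\tau^{2/3}\alpha$. For a bounded function $m(\omega)$, define an operator on $\Gamma$ by
$$Q_\tau[m]v(x')=\chi_1(x')\,\tau^n\int_\Gamma\!\int e^{i\tau(\phi(x',\eta)-\phi(x,\eta))}m(\omega)\,\overline{a(x,\eta,\tau)}\,\kappa(\eta)\chi(x)v(x)\,d\eta\,dS(x).\tag{2.10}$$
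It is composed of multiplication by $\tau^nm$ and two oscillatory integral operators with nondegenerate phases, each of norm $O(\tau^{-n/2})$. Hence
$$\|Q_\tau[m]\|_{L^2\to L^2}\le C\|m\|_\infty.\tag{2.11}$$

Take a smooth nonnegative partition of unity $1=\varrho_-(\omega)+\sum_{l\ge0}\varrho(4^{-l}\omega)$, with $\varrho_-$ supported in $(-\infty,1]$ and $\varrho$ in $[\frac14,4]$. From now on $\lambda$ is large, $\tau\in[\lambda/4,4\lambda]$, and
$$m(\omega)=\sum_{l\ge0}\varrho(4^{-l}\omega)\,e^{2iN_lL(\omega)},\qquad N_l=\lfloor\varepsilon2^{-l}\lambda^{1/3}\rfloor.$$
Then $|m|\le1$. Only indices with $2^l\le C\varepsilon^2\lambda^{1/3}$ occur on the support of $\kappa$. For these indices $N_l\asymp\varepsilon2^{-l}\lambda^{1/3}$, and on the support of the $l$th term
$$N_l\,\partial_\alpha\big[L(\omega)\big]\asymp\varepsilon\lambda.\tag{2.12}$$

Call an amplitude *tame* if its $\eta$-derivatives of order $N$ are $O(\lambda^{N_0+2N/3})$, with $N_0$ independent of $N$. The phases $\Phi$ below have $\eta$-derivatives of order $N+1$ that are $O(\lambda^{1+2N/3})$. If such a phase satisfies $|\nabla_\eta\Phi|\ge c\lambda$ on the support of a compactly supported tame amplitude, the resulting integral is negligible. Indeed, each integration by parts gains $\lambda^{-1/3}$.

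*Step 2: If $\tau=\tau_j$, then $(Q_\tau[1]-Q_\tau[m])\partial_\nu e_j$ is negligible, uniformly in $j$.* Summation of a geometric progression gives
$$\frac{1-m(\omega)}{\operatorname{Ai}(-\omega)}=\frac{\varrho_-(\omega)}{\operatorname{Ai}(-\omega)}-2i\sum_l\frac{\varrho(4^{-l}\omega)}{M(\omega)}\sum_{k=1}^{N_l}e^{i(2k-1)L(\omega)}.\tag{2.13}$$
In particular this quotient is smooth. For $x'\in\Gamma\cap\operatorname{supp}\chi_1$ define
$$W(x)=\tau^n\int e^{i\tau\phi(x',\eta)}\,\overline{w(x,\eta,\tau)}\;\frac{1-m(\omega)}{\operatorname{Ai}(-\omega)}\,\kappa(\eta)\,d\eta .$$
On $\Gamma$ we have $w=e^{i\tau\phi}a\operatorname{Ai}(-\omega)$. So the value of $(Q_\tau[1]-Q_\tau[m])\partial_\nu e_j$ at $x'$ is $\chi_1(x')$ times
$$\int_\Gamma\chi W\,\partial_\nu e_j=-\int_\Omega\chi e_j(\Delta+\tau^2)W+\int_\Omega W\,(2\nabla\chi\cdot\nabla e_j+e_j\Delta\chi).\tag{2.14}$$
The equality is Green's formula. It suffices to show that $(\Delta+\tau^2)W$ is negligible on $\operatorname{supp}\chi$ and that $W$ is negligible on $\operatorname{supp}\nabla\chi$.

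Write $W=W_-+W_+$, where $W_-$ comes from the first term in (2.13). The part $W_+$ has $O(\lambda^{1/3})$ terms. In $W_-$ we have $\omega\le1$, and with $z=\tau^{2/3}r\zeta_1\ge0$,
$$\frac{\operatorname{Ai}(-\tau^{2/3}\zeta)}{\operatorname{Ai}(-\omega)}=e^{-E},\qquad E=-z\int_0^1\frac{\operatorname{Ai}'}{\operatorname{Ai}}(-\omega+\sigma z)\,d\sigma.$$
The second property of $\operatorname{Ai}$ gives $E\ge c\lambda^{2/3}r$ and $|\nabla_\eta^NE|\le C_N\lambda^{2N/3}E$. Consequently
$$\Big|\nabla_\eta^N\,\frac{\operatorname{Ai}(-\tau^{2/3}\zeta)}{\operatorname{Ai}(-\omega)}\Big|\le C_N\lambda^{2N/3}e^{-c\lambda^{2/3}r}.\tag{2.15}$$
With $\operatorname{Ai}'$ in the numerator, the same bound holds with an extra factor $\lambda^{1/3}$.

Now apply (2.8). The factor $r^N$ together with (2.15) shows that $(\Delta+\tau^2)W_-$ is negligible. The factor $\zeta_-^N$ together with the exponential decay of $\operatorname{Ai}$ and $\operatorname{Ai}'$ on the positive axis shows that $(\Delta+\tau^2)W_+$ is negligible.

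Next let $x\in\operatorname{supp}\nabla\chi$, so that $|x-x'|\ge r_0$. If $r\ge\varepsilon$, then $W_-$ is negligible by (2.15), and $W_+$ is negligible because $\zeta\le\varepsilon^4-c\varepsilon<0$. If $r\le\varepsilon$, the nondegeneracy of $\phi$ on $\Gamma$ gives
$$|\nabla_\eta\phi(x',\eta)-\nabla_\eta\phi(x,\eta)|\ge cr_0-C\varepsilon.$$
This disposes of $W_-$, whose amplitude is tame by (2.15).

In $W_+$, split the Airy factors of $w$ by means of the cutoff $\varrho_-(\tau^{2/3}\zeta)$. One part is tame. The other is a sum of tame multiples of $e^{\pm iL(\tau^{2/3}\zeta)}$. Since $\zeta\le\varepsilon^4$, these additional phases have gradients of size at most $C\varepsilon^2\lambda$. By (2.12), the phases in (2.13) have gradients of size at most $C\varepsilon\lambda$. So each total phase has a gradient of size at least $(cr_0-C\varepsilon)\lambda$, and $W_+$ is negligible. This completes Step 2.

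*Step 3: The kernel of $Q_\tau[m]$ is $O(\lambda^{n/2})$.* Let $I_l$ be the $\eta$-integral in (2.10), with $m$ replaced by its $l$th term. If $|x-x'|\le c_1\varepsilon$ with $c_1$ small, then (2.12) shows that the phase is nonstationary in $\alpha$, and $I_l$ is negligible.

Let $|x-x'|>c_1\varepsilon$. In coordinates on $\Gamma$ that are orthonormal at $x_0$, put $v=(x'-x)/|x'-x|$. Then
$$\phi(x',\eta)-\phi(x,\eta)=|x'-x|\,\big[v\cdot\partial_x\phi(x_0,\eta)+O(r_0)\big],$$
and the error bound also holds for the $\eta$-derivatives. By (F3), $\vartheta\mapsto\partial_x\phi(x_0,0,\vartheta)$ parametrizes the unit sphere near $\xi_0$. If $v$ lies in a small fixed neighborhood of $\pm\xi_0$, the bracket therefore has exactly one critical point in $\vartheta$ near $0$. This point is uniformly nondegenerate and depends smoothly on $\alpha$. For all other $v$, the $\vartheta$-gradient is bounded below on $\operatorname{supp}\kappa$, and $I_l$ is negligible.

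In the first case, stationary phase in $\vartheta$ gives
$$I_l=\lambda^{-(n-1)/2}\int e^{i(\tau S(\alpha)+2N_lL(\omega))}\varrho(4^{-l}\omega)A(\alpha)\,d\alpha .$$
Here $A$ and $A'$ are bounded, and $S''$ is bounded independently of $\varepsilon$. For $d=2$ there is no variable $\vartheta$, and $I_l$ already has this form.

There is an absolute constant $l_0$ such that, for $l\ge l_0$,
$$N_l\,\partial_\alpha^2\big[L(\omega)\big]\asymp\varepsilon4^{-l}\lambda^{5/3}\ge c\,\varepsilon^{-3}\lambda.\tag{2.16}$$
For small $\varepsilon$ this dominates $\tau S''$. The amplitude has uniformly bounded variation, so van der Corput's lemma bounds the $\alpha$-integral by $C2^l\lambda^{-5/6}$. For $l<l_0$ it is $O(\lambda^{-2/3})$, by the length of the support. Summing over $2^l\le C\lambda^{1/3}$, we get
$$\sum_l|I_l|\le C\lambda^{-(n-1)/2}\lambda^{-1/2}=C\lambda^{-n/2}.$$
Multiplication by $\tau^n$ proves the claim.

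*Step 4: Return to the time variable.* Define
$$B=\theta\,Q_{D_t}[1]\,\psi_+(D_t)\,\theta_1,\qquad K_\lambda=\theta\,Q_{D_t}[m]\,\tilde P_\lambda\,\theta_1.$$
For small $r_0$ their kernels are supported in one compact subset of $\Sigma_0\times\Sigma_0$. Write $\phi(x',\eta)-\phi(x,\eta)=(x'-x)\cdot\xi$ and change variables from $\eta$ to $\xi$. This shows that $B$ satisfies condition 1 of Definition 2.5.

By (2.11) and Plancherel's theorem, $K_\lambda$ is uniformly bounded on $L^2$. By Step 3 and integration in $\tau$, its kernel is $O(\lambda^{1+n/2})=O(\lambda^{\gamma_1})$. This is condition 2.

In $BP_\lambda g$ we may replace $\psi_+(D_t)$ by $\tilde P_\lambda$, with a negligible error. The phases in the kernels of $Q_{D_t}[1]\tilde P_\lambda$ and $Q_{D_t}[m]\tilde P_\lambda$ have the $\tau$-derivative $t'-t+O(r_0)+O(\varepsilon)$. Each further $\tau$-derivative of a phase, and each $\tau$-derivative of an amplitude, gains $\lambda^{-1}$. Hence these kernels are $O(\lambda^{-N}|t'-t|^{-N})$ for $|t'-t|\ge Cr_0$. For small $r_0$ we may therefore omit $\theta_1$ as well. Up to a negligible error,
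$$(B-K_\lambda)P_\lambda g=\theta(t)\sum_j\psi(\tau_j/\lambda)\,c_j^+e^{i\tau_jt}\big(Q_{\tau_j}[1]-Q_{\tau_j}[m]\big)\partial_\nu e_j.$$
The number of terms and their coefficients grow at most polynomially in $\lambda$. Step 2 now gives condition 3. $\square$

**2.11. Proof of Theorem 2.2.**

**2.11.1. Sufficiency.** Let $u$ be a wave with $g|_{\Sigma_0}\in L^q$. Every ray has a covector with $\tau>0$ at which $g$ is microlocally in $H^{-s}$. For $\gamma=d$ this follows from (G) and Sobolev's embedding. In the other cases it follows from Lemma 2.6, combined with Lemma 2.7 for billiard rays and with (G) and Lemma 2.8 for gliding rays. Applying this to $\bar u$ gives the same conclusion for $\tau<0$.

The wave $\langle D_t\rangle^{-s}u$ has the trace $\langle D_t\rangle^{-s}g$, which is microlocally in $L^2$ at these covectors. By (F1), $u\in\mathcal W^{1-s}$. The closed graph theorem, applied to the Banach space $\{u\in\mathcal W^{-s}:g|_{\Sigma_0}\in L^q\}$, yields
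$$|u|_{1-s}\le C\big(\|g\|_{q,\Sigma_0}+|u|_{-s}\big).\tag{2.17}$$

Suppose that (2.7) fails. Then there are waves with $|u_i|_{1-s}=1$ and $\|g_i\|_{q,\Sigma_0}\to0$. A subsequence converges in $\mathcal W^{-s}$ to a wave $u$. By (2.17) we have $u\neq0$, and by (2.5) its trace vanishes on $\Sigma_0$. But (F1) gives first $u\in\mathcal W^1$ and then $u=0$. This contradiction proves (2.7), and Lemma 2.4 gives part (i).

**2.11.2. Necessity.** Assume that $X^s\subset R_p$, so that (2.7) holds. Consider a billiard ray and an integer $k\ge1$ such that all pairs of its reflections in $\overline{\Sigma_0}$ have order at least $k$. We show that the ray meets $\overline{\Sigma_0}$ and that $s\ge\gamma_k\delta$. This proves part (ii), on letting $k\to\infty$ if $k(\overline{\Sigma_0})=\infty$.

If the ray has a reflection in $\overline{\Sigma_0}$, give it the label $0$. Use the coordinates of section 2.9. Put
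$$\mu=\lambda^{-1/(k+1)},\qquad V=\lambda^d\mu^n=\lambda^{\gamma_k},\qquad \hat h(\tau,\tau\xi)=\psi(\tau/\lambda)\,\kappa\Big(\frac{\xi-\xi_0}\mu\Big),$$
where now $\kappa$ is any fixed nonzero function in $C_c^\infty(\mathbb R^n)$. Then $h-\chi h$ is negligible, $\|h\|_2\asymp V^{1/2}$, and $\|h\|_{H^{-s}}\asymp\lambda^{-s}V^{1/2}$.

Let $u$ be the wave that (F2) assigns to $\chi h$, for an open time interval containing $[0,T]$ and $t_0$. On this interval $g=\sum_jF_j(\chi h)$, up to a negligible error. By nonstationary phase in (2.9), the $j$th term is negligible outside any fixed neighborhood of $(t_j,x_j)$. In particular, (2.5) gives
$$|u|_{1-s}\ge c\lambda^{-s}V^{1/2}.\tag{2.18}$$
If the ray missed $\overline{\Sigma_0}$, then $\|g\|_{q,\Sigma_0}$ would be negligible, which contradicts (2.7).

Let the $j$th reflection lie in $\overline{\Sigma_0}$. Then $\partial_\xi S_j(x_j,\xi)=O(|\xi-\xi_0|^k)$; for $j=0$ this function vanishes identically. Substitute $\tau=\lambda\sigma$ and $\xi=\xi_0+\mu v$ in (2.9). The phase becomes $\sigma(Y_0+Y\cdot v+E(v))$, where
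$$Y_0=\lambda\big(t'+S_j(x',\xi_0)\big),\qquad Y=\lambda\mu\,\partial_\xi S_j(x',\xi_0),\qquad |Y|\asymp\lambda\mu|x'-x_j|.$$
The Taylor remainder $E$ and all its $v$-derivatives are
$$O\big(\lambda\mu^{k+1}+\lambda\mu^2|x'-x_j|\big)=O(1+\mu|Y|).$$
So the gradient of the phase in $(\sigma,v)$ has length at least $c(|Y_0|+|Y|)-C$, and all its derivatives are $O(1+|Y_0|+|Y|)$. Integration by parts gives, up to a negligible error,
$$|F_j(\chi h)(t',x')|\le CV(1+|Y_0|+|Y|)^{-d-1}.$$

The Jacobian of $(t',x')\mapsto(Y_0,Y)$ is comparable to $\lambda(\lambda\mu)^n=V$. Hence $\|F_j(\chi h)\|_1\le C$. We also have $\|F_j(\chi h)\|_2\le CV^{1/2}$, so Hölder's inequality gives $\|g\|_{q,\Sigma_0}\le CV^{1/p}$. Together with (2.7) and (2.18), this yields $V^\delta\le C\lambda^s$. Therefore $s\ge\gamma_k\delta$. $\square$

**2.12. Proof of Theorem 2.1.** A chord of length $D$ is normal to $\Gamma$ at both ends. It carries billiard rays with reflections at the times $t_0+jD$, where $t_0$ is arbitrary. If $T<D$, one of these rays misses $\overline{\Sigma_0}$. If $T<2D$, the ray with $t_0=T/2$ has only one reflection in $\overline{\Sigma_0}$, so $k(\overline{\Sigma_0})=\infty$. Theorem 2.2(ii) now gives all three lower bounds.

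Consecutive reflections of any billiard ray are at most the time $D$ apart. So (G) holds for $T>D$. For $T>2D$, every billiard ray has two consecutive reflections in $\Sigma_0$. They are nonconjugate, because $v\mapsto x_1(v)$ has the smooth left inverse $x_1\mapsto(x_1-x_0)/|x_1-x_0|$. Cases (a) and (b) of Theorem 2.2(i) give the remaining assertions. $\square$

**2.13. Proof of Theorem 2.3.** We use real targets and controls. It suffices to treat $p<\infty$: if $s<d/2$, then $s<d(\frac12-\frac1p)$ for some finite $p$, and $L^\infty(\Sigma_0)\subset L^p(\Sigma_0)$.

Suppose first that there is a bounded linear map $\mathcal L:X^s\to L^p(\Sigma_0)$ that yields feasible controls. For $\tau_j\le\lambda$ put
$$f_j=\mathcal L(e_j,0),\qquad v_j=\theta(t)\,\tau_j^{-1}\sin(\tau_j(t-T))\,\partial_\nu e_j,$$
where $\theta\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,T]$. By (2.4)–(2.6),
$$\int_\Sigma f_jv_j=1,\qquad\|f_j\|_2\le C\lambda^s,\qquad\|v_j\|_2\le C,\qquad\|v_j\|_{H^N}\le C_N\lambda^{N+1}.$$

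Fix $\varepsilon>0$, and let $J$ be a smooth, real, self-adjoint cutoff on $\Sigma$ to frequencies of size at most $\lambda^{1+\varepsilon}$. Then $(I-J)v_j$ is negligible, so $\int(Jf_j)v_j\ge\frac12$ for large $\lambda$. Hence the $L^2$-norm of $Jf_j$ on $\operatorname{supp}\theta\times\Gamma$ is bounded below. On the other hand, Bernstein's inequality gives, at every point $z\in\Sigma$,
$$\sum_{\tau_j\le\lambda}|Jf_j(z)|^2=\sup_{\sum c_j^2=1}\Big|J\mathcal L\Big(\sum_{\tau_j\le\lambda} c_je_j,0\Big)(z)\Big|^2\le C\lambda^{2s+2(1+\varepsilon)d/p}.$$
Integrate over $\operatorname{supp}\theta\times\Gamma$. By Weyl's law there are at least $c\lambda^d$ terms, so $d\le2s+2(1+\varepsilon)d/p$. Letting $\varepsilon\to0$ gives $s\ge d\delta$, a contradiction.

A Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable at some point [2, Theorem 6.42]. The final state depends linearly and continuously on the control. So the derivative of a Lipschitz control law would be a map $\mathcal L$ of the kind just excluded.

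Finally, under (G) the solution of $C(2)$ is given by a bounded linear map $\mathcal L_2:X^0\to L^2(\Sigma_0)$. The sets $\{Y\in X^s:\|\mathcal L_2Y\|_p\le N\}$, $N\in\mathbb N$, are convex and symmetric, and they are closed by Fatou's lemma. If one of them had an interior point, $\mathcal L_2$ would be bounded from $X^s$ to $L^p$. Hence their union is meager. $\square$

## 3. Bounded controls in three dimensions

**3.1. Exact controllability.** We return to (2.1), (2.2) and drop the assumption of convexity.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary, and let $\Gamma_0=\Gamma$. Let $T_0$ be a control time for which $R_2=X^0$, and let $T\ge T_0+D$. Then every target $(y_0,y_1)\in H_0^1(\Omega)\times L^2(\Omega)$ can be reached in time $T$ with a control satisfying*
$$\|f\|_{\infty,\Sigma_0}\le C\big(\|\nabla y_0\|_{2,\Omega}+\|y_1\|_{2,\Omega}\big).$$

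By the multiplier method [11], any $T_0>2D$ is admissible. So the theorem applies whenever $T>3D$. If $\Omega$ is strictly convex, (F1) allows any $T_0>D$, and the theorem applies for $T>2D$. In that case Theorem 2.1 shows that neither the time $2D$ nor the Sobolev exponent $1$ can be lowered.

**Corollary 3.2.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be smooth, bounded, and strictly convex. Let $\Gamma_0=\Gamma$ and $T>2D$. Then $C(\infty)$ is solvable for every target of finite energy if and only if $d\le3$.*

*Proof.* By Theorem 2.1, $s_\infty=(d+1)/4$. This is less than $1$ for $d=2$ and greater than $1$ for $d\ge4$. The case $d=3$ is Theorem 3.1. $\square$

**3.2. An integral equation for the trace.** We use the classical boundary integral equation, whose role as a quantization of the billiard map is studied in [8]. Let $u$ be a wave with finitely many terms, and let $v$ be the wave with $v_t=u$. Put $G=\partial_\nu v$. Then $G_t=g$ and $|v|_1=|u|_0$.

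In this section $r=|x-x'|$. Since $v$ vanishes on $\Gamma$, Kirchhoff's formula reads
$$v(t,x)=\int_\Gamma\frac{G(t-r,x')}{4\pi r}\,dS(x'),\qquad x\in\Omega.$$
The jump relation for the normal derivative of a single layer potential gives, for $x\in\Gamma$,
$$G(t,x)=-\int_\Gamma\frac{\nu(x)\cdot(x-x')}{2\pi r^2}\Big[g(t-r,x')+\frac{G(t-r,x')}r\Big]\,dS(x').$$
On a smooth compact boundary we have $|\nu(x)\cdot(x-x')|\le Cr^2$. Hence
$$|G(t,x)|\le C\int_\Gamma\Big[|g(t-r,x')|+\frac{|G(t-r,x')|}r\Big]\,dS(x').\tag{3.1}$$

**3.3. Proof of Theorem 3.1.** Put $G^*(x)=\max_{0\le t\le T}|G(t,x)|$. Choose a nonnegative $\theta\in C_c^\infty(0,T)$ with integral $1$. Then
$$G^*(x)\le\int_0^T|g(t,x)|\,dt+\Big|\int\theta(t)G(t,x)\,dt\Big|.$$
By (2.4) and the rapid decay of $\hat\theta$, the last term has $L^1(\Gamma)$-norm at most $C|u|_{-1}$. Therefore
$$\|G^*\|_{1,\Gamma}\le C\big(\|g\|_{1,\Sigma_0}+|u|_{-1}\big).\tag{3.2}$$

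Multiply (3.1) by $|G(t,x)|$ and integrate over $(D,T)\times\Gamma$. All the retarded times $t-r$ lie in $(0,T)$. We split the term containing $1/r$ into the regions $r>\varepsilon$ and $r\le\varepsilon$. In the second region we use $2|G(t,x)G(t-r,x')|\le|G(t,x)|^2+|G(t-r,x')|^2$ and $\int_{r\le\varepsilon}r^{-1}dS\le C\varepsilon$. This gives
$$\int_D^T\!\!\int_\Gamma|G|^2\le C\|G^*\|_{1,\Gamma}\|g\|_{1,\Sigma_0}+C\varepsilon^{-1}\|G^*\|_{1,\Gamma}^2+C\varepsilon\|G\|_{2,\Sigma_0}^2.$$

Since $T-D\ge T_0$, Lemma 2.4 with $p=2$ and $s=0$, applied to a time translate of $v$, bounds the left side from below by $c|u|_0^2$. By (2.5), the last term is at most $C\varepsilon|u|_0^2$. Choosing $\varepsilon$ small and using (3.2), we obtain
$$|u|_0\le C\big(\|g\|_{1,\Sigma_0}+|u|_{-1}\big).$$
By density and (2.5), this holds for all $u\in\mathcal W^1$.

If the term $|u|_{-1}$ could not be omitted, the compactness argument of section 2.11.1 would give a nonzero wave whose trace vanishes on $\Sigma_0$. Its convolutions in time with sufficiently narrow mollifiers belong to $\mathcal W^1$, and their traces vanish on a time interval of length $T_0$. By Lemma 2.4 these convolutions are zero. Hence so is the wave, a contradiction.

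Thus (2.7) holds with $s=1$ and $q=1$, and Lemma 2.4 completes the proof. $\square$
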